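\documentclass{amsart}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\Real}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Exp}{\mathbb E}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\spX}{\mathcal X}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title[Basis independent models and a Bogolyubov theorem]{Basis independent models of low complexity are multi-ridge in every norm, via a Bogolyubov theorem for rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which \emph{basis independent} models, that is, classes of $d$-variate functions closed under rotations, can be learned from few point queries. We prove that if $m$ noisy queries give uniform error $\epsilon$, then every function in the model is uniformly within $C\epsilon$ of a function $g(Ax,|x|)$, where $A$ has $O(m/d)$ rows. No smoothness is assumed, and the same holds in every rotation invariant norm. We derive this from our main result, a Bogolyubov theorem for the rotation group: if $S\subset\SO(d)$ has Haar measure $e^{-kd}$, then the product of $C$ copies of $S^{-1}S$ contains all rotations that fix a certain subspace of dimension at most $Ck$. The constant $C$ is absolute, all densities are allowed, and the dimension is optimal up to the value of $C$.
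\end{abstract}

\maketitle

\section{Introduction}

\noindent Smoothness alone does not make it tractable to approximate a function of many variables from its point values, so one has to assume additional structure. When the coordinates have no meaning of their own, the assumption should survive a rotation of the domain. The standard choice is then the class of \emph{multi-ridge functions}
\begin{equation}\label{eq:ridge}
f(x)=g(Ax),\qquad A\in\Real^{k\times d},\quad k\ll d.
\end{equation}
Tyagi and Cevher \cite{TC} showed that smooth, well-conditioned functions of this form can be learned uniformly on the unit ball, for arbitrary $A$. They recover a low-rank matrix of gradients from a number of measurements that is at least of order $kd$, and they leave lower bounds as an open direction.

Behind that question lies a more basic one. Is \eqref{eq:ridge} one convenient assumption among many, or is it forced? A basis independent model contains the whole orbit of each of its members. If the model can be learned from $m$ noisy queries, then each member is nearly unchanged by a set of rotations of measure $e^{-O(m)}$, and hence by all short products of these rotations. So we need to know what such products contain. For $m\gg d$ they need not fill the group, since the set may be a neighborhood of a subgroup $\SO(d-k)$ with $k$ of order $m/d$. We prove that this is the only obstruction.

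\paragraph{\bf Previous work.} Two lines of research are relevant, one on learning and one on growth in groups.

On the learning side, \cite{CDDKP,FSV,TC} give query algorithms for \eqref{eq:ridge} with uniform guarantees, and \cite{DKKTZ} treats the agnostic problem under the Gaussian measure. Entropy and sampling numbers of classes of ridge functions are estimated in \cite{MUV}. All of these take the ridge form as a hypothesis or as a benchmark. Ng \cite{Ng} observed that a rotation invariant learner must learn the whole orbit of its target. On this basis, \cite{LZA} prove an $\Omega(d^2)$ sample bound for a particular quadratic threshold function, and \cite{AB} characterize what noisy gradient descent can weakly learn.

On the group side, Bogolyubov's lemma \cite{Bog} finds a large structured set in $S-S+S-S$ when $S$ is dense in an abelian group. Versions that find a subgroup, with polynomial bounds, were proved by Keevash and Lifshitz \cite{KL} for alternating groups in a range of densities, and by Evra, Kindler and Lifshitz \cite{EKL} for special linear groups over finite fields. For a fixed compact Lie group, see \cite{BG,BdS} and \cite[Appendix B]{GL}, where the constants depend on the group. Bounds for large $d$ begin with Gowers \cite{Gow}. The closest work is that of Ellis, Kindler, Lifshitz and Minzer \cite{EKLM}. They show that subsets of $\SO(d)$ of measure at least $e^{-c\sqrt d}$ mix in two steps, and that symmetric sets of measure at least $e^{-cd}$ have a spectral gap. These results stop at the density where neighborhoods of $\SO(d-1)$ appear, which is where our question starts.

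\paragraph{\bf Our contributions.} First, we prove that every measurable $S\subset\SO(d)$ of Haar measure $\mu(S)>0$ satisfies
\[
(S^{-1}S)^{C}\supset\SO(V^\perp)\quad\text{for a subspace $V$ with}\quad \dim V\le \frac Cd\log\frac1{\mu(S)}
\]
(Theorem \ref{thm:main}). The containment is exact, $C$ is absolute, and the statement has content down to measure $e^{-cd^2}$.

Second, we deduce a converse to the modeling assumption of \cite{TC} (Theorem \ref{thm:converse}). A function needs order $d$ queries for each linear parameter required to approximate it, in any basis independent model that contains it. Because the containment above is exact, this holds in the uniform norm with no modulus of continuity, and in every other invariant norm, at the loss of an absolute factor in accuracy.

Third, we determine the uniform metric entropy of the orbit of an arbitrary Lipschitz function, up to a logarithm and a constant factor in accuracy. We also show that low-rank structure in the gradients, which drives the algorithms of \cite{FSV,TC}, is necessary up to a radial term.

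\paragraph{\bf Notation.} We write $|x|$ for the Euclidean norm, $\norm{\cdot}$ and $\norm{\cdot}_F$ for the operator and Frobenius norms, and $P_E$ for the orthogonal projection onto $E$. The group $\SO(E)$ consists of the rotations that fix $E^\perp$ pointwise. A \emph{$t$-frame} is a matrix with $t$ orthonormal columns. Where a subspace is expected, a matrix stands for its column space. Groups, spheres and spaces of frames carry their invariant probability measures, and $\mu$ denotes this measure on a group. The set of products of $j$ elements of $W$ is $W^j$. The letters $C,c$ denote positive absolute constants that may change from line to line, and ``$n$ large'' means larger than an absolute constant. Appendix \ref{ap:facts} states the standard facts that we use.

\section{Setup and Assumptions}\label{sec:setup}

\paragraph{\bf Problem statement.} Let $\spX$ be a Banach space of functions on a rotation invariant subset of $\Real^d$. For $w\in\SO(d)$ put $f_w=f\circ w^{-1}$. We require that $\norm{f_w}_\spX=\norm f_\spX$ and that $w\mapsto f_w$ is continuous. The main example is the space of continuous functions on the unit ball with the uniform norm. Others are $\mathcal C^r$, $L_p$ and Sobolev spaces with invariant norms and $p<\infty$.

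Let $e_k(f)$ be the distance in $\spX$ from $f$ to the functions that are invariant under $\SO(V^\perp)$ for some $V$ with $\dim V\le k$. For $k\le d-2$ these are the functions $g(Ax,|x|)$ with $A\in\Real^{k\times d}$. The argument $|x|$ cannot be omitted, since a radial function is its own orbit. Our goal is to bound $e_k(f)$ when the orbit of $f$ is learnable.

\paragraph{\bf Assumptions.} Algorithms may be adaptive and randomized, and have unlimited running time. We only assume that the oracle has \emph{capacity} $b$: for any prior on the target, the mutual information between the target and an answer, given the query and the past, is at most $b$. If $|f|\le1$ and the answers carry independent $\mathcal N(0,\sigma^2)$ noise, the noise model of \cite{TC}, then $b=\frac12\log(1+\sigma^{-2})$. If the answers have $p$ bits, then $b=p\log2$.

\paragraph{\bf Our Ansatz.} A \emph{partial rotation} $\phi$ of $\Real^n$ is the restriction of an element of $\SO(n)$ to a subspace, whose dimension we denote by $\dim\phi$. The rotations that extend $\phi$ form a coset of a closed subgroup. For a continuous probability density $\psi$ on $\SO(n)$, let $\psi[\phi]$ be the mean of $\psi$ over this coset. Thus if $w$ has density $\psi$ and $X$ is a frame, then $wX$ has density $\psi[X\mapsto X']$ at $X'$. We call $\psi$ \emph{$\delta$-global} if
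\begin{equation}\label{eq:global}
\psi[\phi]\le e^{\delta n\dim\phi}\quad\text{for every partial rotation }\phi.
\end{equation}
In that case $\psi\le e^{\delta n^2}$, and $w\mapsto\psi(w^{-1})$ is also $\delta$-global. This is the analogue of the globalness conditions in \cite{KL,EKL}. We put
\[
W=\{\psi>0\}\cup\{\psi>0\}^{-1}\cup\{I\}.
\]
We will show that \eqref{eq:global}, with a small absolute $\delta$, implies $W^C=\SO(n)$. An arbitrary set is reduced to this case by fixing a subspace.

\section{Building Rotations One Vector at a Time}

In this section we construct a short product of elements of $W$ that maps one random frame to another, where the frames have $cn$ columns. We first move a single vector. We then repeat this move with the same factors, which forces the product to take unwanted values in some further directions. Finally we keep these directions from accumulating along a longer product.

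\subsection{Moving one vector}
Let $\pi_\ell$ be the representation of $\SO(n)$ on spherical harmonics of degree $\ell$, and let $\pi_\ell(\psi)=\int\pi_\ell(w)\psi(w)\,d\mu(w)$.

\begin{lemma}\label{lem:freq}
There is an absolute integer $R$ such that, for $n$ large, $\ell\ge Rn$ and any $1$-global densities $\psi_1,\psi_2$, we have $\norm{\pi_\ell(\psi_1)\pi_\ell(\psi_2)}\le e^{-n}$.
\end{lemma}

The proof is in Appendix \ref{ap:freq}. After a bounded number of random steps, the law of a vector is therefore exponentially close to a polynomial of degree $Rn$. It may still be far from uniform. However, two such polynomials cannot have a very small product, which gives the next lemma (Appendix \ref{ap:steer}).

\begin{lemma}\label{lem:steer}
There are absolute integers $K,B$ with the following property. For $n$ large, any $1$-global densities $\psi_1,\dots,\psi_K$ and any unit vectors $v_0,v_K$, there are unit vectors $v_1,\dots,v_{K-1}$ with $\prod_{i=1}^K\psi_i[v_{i-1}\mapsto v_i]\ge e^{-Bn}$.
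\end{lemma}

\subsection{Closed partial rotations}
Prescribing the image of a vector can destroy globalness. We restore it by fixing further directions, as in the density restoring step of \cite{GPW}. Fix a $\delta$-global $\psi$ with $\delta\le1/(4K)$, and define
\begin{equation}\label{eq:Phi}
\Phi(\phi)=\max\sum_{i=1}^K\log\psi[\phi_i]-\frac n2\dim\phi .
\end{equation}
The maximum is over factorizations $\phi=\phi_K\cdots\phi_1$ into partial rotations with $\ran\phi_i=\dom\phi_{i+1}$. Let $\cl(\phi)$ maximize $\Phi$ among the extensions of $\phi$. The maxima exist by compactness, and we fix a Borel choice of $\cl$.

\begin{prop}\label{prop:closure}
Let $n$ be large. Let $\phi^0$ have dimension zero, and let $\phi^{t+1}$ be obtained by applying $\cl$ to an \emph{arbitrary} extension of $\phi^t$ by one dimension. As long as $4(B+1)t\le n/2$, we have $\dim\phi^t\le4(B+1)t$, and $\phi^t$ extends to an element of $W^K$.
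\end{prop}

Appendix \ref{ap:closure} gives the proof. We have no control over the directions that $\cl$ adds, or over their images. We call these directions \emph{forced}.

\subsection{Separating the forced directions}
We will compose several partial rotations, with a random element of $W$ between any two neighbors. Two neighbors see the same frame, up to this element, and their forced directions may depend on that frame in any way. The next lemma, proved in Appendix \ref{ap:mix}, shows that the directions still do not line up.

\begin{lemma}\label{lem:mix}
There are absolute constants $\eta,c_1>0$ and $0<\delta_1\le1/40$ such that the following holds for $n$ large and $t\le\delta_1n$. Let $Z,Z'$ be Borel maps that assign to each $t$-frame $X$ a subspace of $X^\perp$ of dimension at most $\delta_1n$. If $X$ is uniform, and $w$ is independent of $X$ with a $\delta_1$-global density, then
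\[
\Prob\left(\norm{P_{Z'(wX)}\,w\,P_{Z(X)}}>1-\eta\right)\le e^{-c_1n}.
\]
\end{lemma}

\subsection{Our scheme}\label{sec:scheme}
Assume from now on that $\delta\le\delta_1$. Fix $L$ with $(1-\eta)^{L-1}\le1/2$, and an integer $r\le\delta_1n/(4(B+1))$. Draw $M_1,\dots,M_{2L}$ independently with density $\psi$. After $t\le r$ rounds, the scheme holds $t$-frames $X_0,\dots,X_{2L}$ and partial rotations $\phi_1,\dots,\phi_{2L}$ with $\phi_iM_iX_{i-1}=X_i$. Define the forced subspaces $Z_i^\pm$ by the orthogonal decompositions
\[
M_i^{-1}\dom\phi_i=X_{i-1}\oplus Z_i^-,\qquad \ran\phi_i=X_i\oplus Z_i^+ ,
\]
with $Z_0^+=Z_{2L+1}^-=\{0\}$, and put
\[
T_i=\phi_iM_iP_{Z_i^-},\qquad Y_i=Z_i^++Z_{i+1}^-,\qquad n'=n-t .
\]
The next round needs vectors $u_i\in X_i^\perp$ of equal length with
\begin{equation}\label{eq:compat}
P_{Z_i^+}u_i=T_iu_{i-1},\qquad u_{i-1}\notin Z_i^-\qquad(1\le i\le2L).
\end{equation}
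Then adding $M_iu_{i-1}\mapsto u_i$ extends $\phi_i$ by one dimension. Proposition \ref{prop:closure} gives $\dim Z_i^\pm\le\delta_1n$ throughout, so $\dim Y_i\le n'/10$.

\paragraph{\bf A Gaussian coupling.} The \emph{Gaussian chain} starts from a standard Gaussian vector and has the transition
\[
\xi_i=T_i\xi_{i-1}+\bigl(\text{an independent standard Gaussian vector in }(X_i\oplus Z_i^+)^\perp\bigr).
\]
Each $\xi_i$ is then standard in $X_i^\perp$. We run one chain on the indices $0,\dots,L$ and another on $L,\dots,2L$, and call these the two \emph{halves}. Suppose that
\begin{equation}\label{eq:angle}
\bigl\Vert P_{Z_{i+1}^-}P_{Z_i^+}\bigr\Vert\le1-\eta\qquad\text{for }0<i<2L,\ i\ne L .
\end{equation}
The cross-covariances between the endpoints of the halves are $A_1=T_L\cdots T_1$ and $A_2=T_{2L}\cdots T_{L+1}$, and both have norm at most $1/2$. Take independent standard Gaussians $\xi_0,\xi_{2L},\xi$ in $X_0^\perp,X_{2L}^\perp,X_L^\perp$, and set
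\[
\xi_L=A_1\xi_0+A_2^T\xi_{2L}+(I-A_1A_1^T-A_2^TA_2)^{1/2}\xi .
\]
Fill in each half by the conditional law of its chain given the endpoints. Under the resulting law $\Gamma$, each half is a Gaussian chain, and yet $\xi_0$ and $\xi_{2L}$ are independent.

\paragraph{\bf Equal lengths.} For a subspace $Y$ of an $n'$-dimensional space, let $\omega_Y$ be the density of $P_Yu$ with respect to the standard Gaussian measure on $Y$, where $u$ is uniform on the sphere of radius $\sqrt{n'}$. Algorithm \ref{alg} keeps the components $a_i=P_{Y_i}\xi_i$ and adjusts the lengths in the remaining directions.

\begin{algorithm}
\caption{Connecting two random frames}\label{alg}
\begin{algorithmic}[1]
\State Draw $M_1,\dots,M_{2L}$. Start with empty frames and with $\dim\phi_i=0$. Repeat Steps 2--5 for $t=0,\dots,r-1$.
\State Stop if \eqref{eq:angle} fails.
\State Draw $(\xi_i)$ from the probability measure $\omega_{Y_0}(a_0)\,\omega_{Y_{2L}}(a_{2L})\,\Gamma$. Stop if $|a_i|^2>n'/2$ for some $i$.
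\State Set $u_i=a_i+(n'-|a_i|^2)^{1/2}\theta_i$, where the $\theta_i$ are independent uniform unit vectors in $(X_i\oplus Y_i)^\perp$. These $u_i$ satisfy \eqref{eq:compat}.
\State Append $u_i/\sqrt{n'}$ to $X_i$. Extend $\phi_i$ by $M_iu_{i-1}\mapsto u_i$ and apply $\cl$.
\end{algorithmic}
\end{algorithm}

\section{Analysis of the Construction}

\subsection{Connecting frames}
Each half, viewed on its own, is close to a process covered by Lemma \ref{lem:mix}. Appendix \ref{ap:run} turns this into the following bound.

\begin{prop}\label{prop:run}
For $n$ large, Algorithm \ref{alg} stops early with probability at most $p_0=C(r/n)^2+e^{-cn}$. Consequently, with $J=2L(K+1)$, the pairs of $r$-frames $(X,X')$ with $X'\in W^JX$ have measure at least $1-p_0$.
\end{prop}

\subsection{From frames to rotations}
Proposition \ref{prop:run} controls a product on an $r$-dimensional subspace only. The uncontrolled part cancels when we conjugate a rotation supported on that subspace. This device comes from the theory of infinite symmetric groups \cite{DNT,Ber}, and we apply it in Appendix \ref{ap:gen}.

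\begin{prop}\label{prop:gen}
There are absolute constants $\delta,n_0,C$ such that $W^C=\SO(n)$ for every $\delta$-global density on $\SO(n)$ with $n\ge n_0$.
\end{prop}

\subsection{Arbitrary sets of rotations}

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute integer $C$ with the following property. For every $d$ and every measurable $S\subset\SO(d)$ with $\mu(S)>0$, there is a subspace $V\subset\Real^d$ such that
\[
\dim V\le\frac Cd\log\frac1{\mu(S)}\qquad\text{and}\qquad \SO(V^\perp)\subset(S^{-1}S)^C .
\]
\end{theorem}

The proof is in Appendix \ref{ap:main}.

\begin{remark}
(i) The dimension is optimal. Let $\dim E=k<d$ and $S=\{w:\norm{(w-I)P_E}\le1/(2C)\}$. A net of the $k$-frames gives $\mu(S)\ge(6C)^{-kd}$. No element of $(S^{-1}S)^C$ reverses a unit vector of $E$, whereas $\SO(V^\perp)$ contains such an element whenever $\dim V<k$.

\noindent(ii) If $\mu(S)>e^{-d/C}$, then $V=\{0\}$ and $(S^{-1}S)^C=\SO(d)$.
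\end{remark}

\section{Information Complexity of Basis Independent Models}

We now return to learning. The results of this section are proved in Appendix \ref{ap:learn}. They concern a single orbit, and so they apply to each member of any basis independent model.

\subsection{Arbitrary norms}

\begin{theorem}\label{thm:converse}
Let $f\in\spX$ and $\epsilon>0$. Assume one of the following.
\begin{enumerate}
\item The orbit $\{f_w\}$ is covered by at most $e^{D}$ balls of radius $\epsilon$.
\item Some algorithm makes $m$ queries of capacity $b$ and, for every target in the orbit, has error at most $\epsilon$ with probability at least $1/2$. In this case put $D=2mb+2$.
\end{enumerate}
Then there is a subspace $V$ of dimension $k\le CD/d$ such that
\[
\norm{f_w-f}_\spX\le C\epsilon\quad\text{for all }w\in\SO(V^\perp).
\]
In particular $e_k(f)\le C\epsilon$. The constant does not depend on $\spX$.
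\end{theorem}

Write $k(f,\epsilon)=\min\{k:e_k(f)\le\epsilon\}$. With Gaussian noise and $|f|\le1$, every basis independent model containing $f$ therefore needs
\[
m\ge\frac{c\,d\,k(f,C\epsilon)-2}{\log(1+\sigma^{-2})}
\]
queries for accuracy $\epsilon$.

\subsection{The uniform norm}
Let $\spX$ now be the space of continuous functions on the unit ball, and let $N(f,\epsilon)$ be the covering number of the orbit of $f$.

\begin{corollary}\label{cor:entropy}
If $f$ is $\Lambda$-Lipschitz, then
\[
c\,d\,k(f,C\epsilon)\le\log N(f,\epsilon)\le C\,d\,k(f,\epsilon/4)\log(2+d\Lambda/\epsilon).
\]
The lower bound holds for every continuous $f$.
\end{corollary}

\begin{corollary}\label{cor:grad}
In Theorem \ref{thm:converse}, suppose also that $f\in\mathcal C^2$ with $|\nabla f|\le\Lambda$ and $\norm{\nabla^2f}\le\Lambda$. Then at every point of the ball,
\[
|P_{V^\perp}x|\cdot\dist\bigl(\nabla f(x),\,V+\Real x\bigr)\le C\sqrt{\Lambda\epsilon}.
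\]
\end{corollary}

\begin{remark}
(i) Theorem \ref{thm:converse} gives a necessary condition only. Without a conditioning assumption, even ridge functions can need exponentially many queries in the uniform norm \cite{MUV}.

\noindent(ii) Theorem \ref{thm:main} applies equally to objects other than functions. For instance, let $Q$ be a convex body with $\Lambda^{-1}Q\subset wQ\subset\Lambda Q$ for a set of $w$ of measure $e^{-kd}$. Then the convex hull of $\SO(V^\perp)Q$ lies between $Q$ and $\Lambda^{C}Q$, for some $V$ with $\dim V\le Ck$.
\end{remark}

\section{Conclusions}

We have shown that a bounded product of any set of rotations of measure $e^{-kd}$ and its inverse contains a copy of $\SO(d-O(k))$. As a result, every basis independent model that can be learned from $o(d^2)$ noisy queries consists of approximate multi-ridge functions, up to a dependence on $|x|$, in whichever invariant norm the error is measured.

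Our constants are large and we have not tried to optimize them. We do not know whether four factors suffice in Theorem \ref{thm:main}, as they do over finite fields \cite{EKL}. Theorem \ref{thm:converse} does not cover oracles that return exact real numbers, and it gives no information once $mb$ exceeds a small multiple of $d^2$.

\appendix

\section{Standard facts}\label{ap:facts}

\paragraph{\bf 1.\ Nets.} For $0<s\le1$, any subset of the unit ball of a $q$-dimensional normed space contains an $s$-net of at most $(3/s)^q$ points. In operator norm, the covering number of $\SO(n)$ at radius $s$ lies between $(c/s)^{n(n-1)/2}$ and $(C/s)^{n(n-1)/2}$ \cite{Sza}. Hence a ball of radius $s$ has measure at most $(Cs)^{n(n-1)/2}$.

\paragraph{\bf 2.\ Concentration.} A cap $\{u:\langle u,v\rangle\ge1/2\}$ of $\mathbb S^{n-1}$, with $|v|=1$, has measure at most $e^{-n/8}$. For $n\ge3$, a $1$-Lipschitz function on $\mathbb S^{n-1}$, or on $\SO(n)$ with the Frobenius distance, exceeds its mean by $s$ with probability at most $e^{-cns^2}$ \cite[Chapter 5]{Mec}.

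\paragraph{\bf 3.\ Hypercontractivity.} Let $G,G'$ be jointly Gaussian standard vectors whose cross-covariance has operator norm at most $1/2$. By Nelson's inequality \cite{Nel}, $\Prob(G\in\mathcal B,\,G'\in\mathcal B)\le\Prob(G\in\mathcal B)^{4/3}$ for every Borel set $\mathcal B$.

\paragraph{\bf 4.\ Spherical harmonics.} For $n\ge3$, the representation $\pi_\ell$ is irreducible over $\mathbb C$ and is equivalent to the action on the space $\mathcal H_\ell$ of traceless symmetric tensors in $(\mathbb C^n)^{\otimes\ell}$. Since $\mathrm{Sym}^\ell\cong\mathcal H_\ell\oplus\mathrm{Sym}^{\ell-2}$, its dimension and character satisfy
\begin{equation}\label{eq:char}
N_\ell=\binom{\ell+n-2}{n-2}+\binom{\ell+n-3}{n-2},\qquad
\sum_{\ell\ge0}\chi_\ell(w)\zeta^\ell=\frac{1-\zeta^2}{\det(I-\zeta w)} .
\end{equation}

\section{Proof of Lemma \ref{lem:freq}}\label{ap:freq}

\begin{proof}
Put $\kappa=n/\ell\le1/R$ and $\pi=\pi_\ell$.

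\emph{Step 1: coherent states.} Let $z=(v+iv')/\sqrt2$, where $(v,v')$ ranges over the $2$-frames, and let $dz$ be the invariant probability measure. The tensors $e_z=z^{\otimes\ell}$ are unit vectors of $\mathcal H_\ell$, with $\pi(w)e_z=e_{wz}$ and $\langle e_z,e_{z'}\rangle=\langle z,z'\rangle^\ell$. Schur's lemma gives $N_\ell\int e_ze_z^*\,dz=I$. Define the invariant norm
\[
\norm y_{(1)}=N_\ell\int|\langle y,e_z\rangle|\,dz .
\]
An operator $A$ on $\mathcal H_\ell$ has the kernel $\langle Ae_z,e_{z'}\rangle$ with respect to $N_\ell\,dz$, so the Schur test gives
\begin{equation}\label{eq:schur}
\norm A^2\le\sup_z\norm{Ae_z}_{(1)}\cdot\sup_z\norm{A^*e_z}_{(1)} .
\end{equation}

The function $\rho(z,z')=(1-|\langle z,z'\rangle|^2)^{1/2}$ is a pseudometric bounded by $|z-z'|$. The resolution of the identity in degree $j$ shows that $\int|\langle z,z'\rangle|^{2j}dz'=1/N_j$. For $\beta>0$ it follows that
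\[
\int e^{-\beta\rho(z,z')^2}dz'=e^{-\beta}\sum_{j\ge0}\frac{\beta^j}{j!\,N_j}\le e^{-\beta}\sum_{j\ge0}\frac{(n-2)!\,\beta^j}{(j+n-2)!}\le\frac{(n-2)!}{\beta^{n-2}} .
\]
Since $N_\ell\le2(2\ell)^{n-2}/(n-2)!$, we obtain
\begin{equation}\label{eq:gauss}
N_\ell\int e^{-\ell\rho(z,z')^2/8}dz'\le16^n .
\end{equation}
In particular $\norm{e_z}_{(1)}\le16^n$.

\emph{Step 2: small cells.} Let $\sigma$ be a probability measure on a subset of $\SO(n)$ of operator norm diameter at most $\sqrt\kappa$, and fix $w_0$ in this subset. For every $w$ in it, $\rho(wz,z')^2\ge\rho(w_0z,z')^2/2-\kappa$. Hence $F(z')=|\langle\pi(\sigma)e_z,e_{z'}\rangle|$ satisfies
\[
F(z')^{1/2}\le e^{n/4}e^{-\ell\rho(w_0z,z')^2/8}.
\]
H\"older's inequality and \eqref{eq:gauss} give
\[
\norm{\pi(\sigma)e_z}_{(1)}\le\Bigl(N_\ell\int F^{1/2}\Bigr)^{2/3}\Bigl(N_\ell\int F^2\Bigr)^{1/3}\le C^n|\pi(\sigma)e_z|^{2/3}.
\]
Moreover,
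\[
\int|\pi(\sigma)e_z|^2dz=\frac{\norm{\pi(\sigma)}_F^2}{N_\ell}=\frac1{N_\ell}\iint\chi_\ell(w^{-1}w')\,d\sigma(w)\,d\sigma(w').
\]
Partition $\SO(n)$ into $P\le C^{n^2}\kappa^{-n^2/4}$ cells of diameter at most $\sqrt\kappa$. Draw $w$ from $\nu=\psi_1\mu$, and then draw $w'$ from $\nu$ conditioned on the cell of $w$. Writing $\nu$ as a mixture over the cells and using Jensen's inequality, we get
\begin{equation}\label{eq:Theta}
\int\norm{\pi(\psi_1)e_z}_{(1)}dz\le C^n\Theta^{1/3},\qquad\Theta=\frac{\Exp|\chi_\ell(w^{-1}w')|}{N_\ell}.
\end{equation}

\emph{Step 3: characters.} Put $s=\kappa^{3/4}$. Let $\mathcal B$ be the set of rotations within distance $4s$ of a matrix $\pm I+A$, where $A$ has rank at most $n/20$ and $\norm A\le2$. Such an $A$ equals $2A'A''^T$ for two $n\times\lfloor n/20\rfloor$ contractions, so these matrices have an $s$-net of size $(C/s)^{n^2/10}$. Therefore
\[
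\mu(\mathcal B)\le2(C/s)^{n^2/10}(Cs)^{n(n-1)/2}\le C^{n^2}\kappa^{0.29n^2}
\]
for $n$ large. Summing over the cells $Q$ of positive mass gives
\[
\Prob(w^{-1}w'\in\mathcal B)=\sum_Q\int_Q\frac{\nu(Q\cap w\mathcal B)}{\nu(Q)}\,d\nu(w)\le Pe^{n^2}\mu(\mathcal B)\le(C\kappa^{0.04})^{n^2}.
\]

Now let $h\notin\mathcal B$ and $|\zeta|=1-\kappa$. We claim that at least $n/20$ eigenvalues $\lambda$ of $h$ satisfy $|1-\zeta\lambda|\ge s$. Otherwise more than $19n/20$ of them lie in a disc of radius $s$. The spectrum is closed under conjugation, so this disc contains some eigenvalue together with its conjugate. All eigenvalues in the disc are then within $4s$ of $1$, or all are within $4s$ of $-1$. Truncating the singular value decomposition of $h\mp I$ gives $h\in\mathcal B$, a contradiction.

Every eigenvalue satisfies $|1-\zeta\lambda|\ge\kappa$, so $|\det(I-\zeta h)|\ge\kappa^{n-n/80}$. Cauchy's estimate in \eqref{eq:char}, with $(1-\kappa)^{-\ell}\le e^{2n}$ and $N_\ell\ge\kappa^{-(n-2)}$, gives $|\chi_\ell(h)|/N_\ell\le2e^{2n}\kappa^{n/80-2}$. Altogether,
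\[
\Theta\le2e^{2n}\kappa^{n/80-2}+(C\kappa^{0.04})^{n^2}.
\]

\emph{Step 4: conclusion.} Let $A=\pi(\psi_1)\pi(\psi_2)$. If $w$ has density $\psi_2$, then $wz$ has density at most $e^{2n}$ for every $z$. So \eqref{eq:Theta} gives $\norm{Ae_z}_{(1)}\le e^{2n}C^n\Theta^{1/3}$. Also $\norm{A^*e_z}_{(1)}\le16^n$, because $A^*e_z$ is an average of vectors $e_{z'}$. By \eqref{eq:schur}, $\norm A^2\le C^n\Theta^{1/3}$, which is at most $e^{-2n}$ when $R$ and $n$ are large.
\end{proof}

\section{Proof of Lemma \ref{lem:steer}}\label{ap:steer}

\begin{proof}
Put $K_0=6R+3$, $K=4K_0+2$ and $B=6R+2$. Let the $w_i$ be independent with densities $\psi_i$. Let $F$ and $F'$ be the densities on the sphere of
\[
w_{K/2}\cdots w_1v_0\qquad\text{and}\qquad w_{K/2+1}^{-1}\cdots w_K^{-1}v_K .
\]
The mean of $\prod_i\psi_i[v_{i-1}\mapsto v_i]$ over $v_1,\dots,v_{K-1}$ equals $\int FF'$. It suffices to bound this integral from below.

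Let $q,q'$ be the projections of $F,F'$ onto the harmonics of degree at most $Rn$. The density of $w_1v_0$ has $L_2$ norm at most $e^{n/2}$. The remaining $2K_0$ factors are contractions of $L_2$, and Lemma \ref{lem:freq} applies to them in pairs. Hence $\norm F_2\le e^{n/2}$ and $\norm{F-q}_2\le e^{n/2-K_0n}$, and likewise for $F'$. Since $FF'\ge0$,
\[
\int FF'=\norm{FF'}_1\ge\norm{qq'}_1-2e^{(1-K_0)n}.
\]

Both $q$ and $q'$ have mean one. Choose a great circle through a point where $q\ge1$ and a point where $q'\ge1$. On it, both are trigonometric polynomials of degree at most $Rn$. Factoring into linear terms shows that the maximum modulus of such a polynomial is at most $4^{Rn}$ times its Mahler measure, the geometric mean of its modulus. Mahler measure is multiplicative, so $\norm{qq'}_\infty\ge16^{-Rn}$.

The polynomials of degree at most $2Rn$ on the sphere form a space of dimension at most $2^{2Rn+n}$. By rotation invariance, the reproducing kernel of this space is bounded by its dimension. Thus $\norm{qq'}_1\ge2^{-(6R+1)n}$, and $\int FF'\ge e^{-Bn}$ follows.
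\end{proof}

\section{Proof of Proposition \ref{prop:closure}}\label{ap:closure}

\begin{proof}
By \eqref{eq:global} and $K\delta\le1/4$, we have $\Phi(\phi)\le-\frac n4\dim\phi$. If $\Phi(\phi)>-\infty$, then each factor in an optimal factorization extends to a point where $\psi>0$, so $\phi$ extends to an element of $W^K$. It therefore suffices to prove by induction that $\Phi(\phi^t)\ge-(B+1)nt$.

We have $\Phi(\phi^0)=0$. For every $t$, including $t=0$, no extension of $\phi^t$ has a larger value of $\Phi$. Suppose that $j=\dim\phi^t\le n/2$ and that $\Phi(\phi^t)$ is finite. Take an optimal factorization $\phi^t=\phi_K\cdots\phi_1$, with $\phi_i:E_{i-1}\to E_i$.

Let $\phi_i'$ extend one factor $\phi_i$ by $j'$ dimensions. By averaging, $\phi_{i+1}$ has an extension with domain $\ran\phi_i'$ whose $\psi[\cdot]$ value is at least $\psi[\phi_{i+1}]$. Continue in this way up to $\phi_K$. Do the same down to $\phi_1$, prescribing ranges instead of domains. The result factors an extension of $\phi^t$, so maximality gives
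\[
\psi[\phi_i']/\psi[\phi_i]\le e^{j'n/2}\le e^{(n-j)j'} .
\]
Identify the spaces $E_i^\perp$ with $\Real^{n-j}$, choosing the orientations successively so that the rotations extending $\phi_i$ correspond to $\SO(n-j)$. The display says that $\psi/\psi[\phi_i]$ becomes a $1$-global density.

Now let $\phi'$ extend $\phi^t$ by $v_0\mapsto v_K$, with unit vectors $v_0\perp E_0$ and $v_K\perp E_K$. Lemma \ref{lem:steer}, in dimension $n-j$, extends the factors to a factorization of $\phi'$ and lowers $\sum_i\log\psi[\phi_i]$ by at most $Bn$. Hence $\Phi(\cl(\phi'))\ge\Phi(\phi')\ge\Phi(\phi^t)-(B+1)n$.
\end{proof}

\section{Proof of Lemma \ref{lem:mix}}\label{ap:mix}

\begin{proof}
We will find absolute $\epsilon_0,c_0>0$ such that, for all sufficiently small $\delta_1$ and all Borel maps $z,z'$ assigning to $X$ a unit vector in $X^\perp$,
\begin{equation}\label{eq:vec}
\Prob\bigl(|wz(X)-z'(wX)|\le\epsilon_0\bigr)\le e^{-c_0n}.
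\end{equation}
The lemma follows with $\sqrt{2\eta}=\epsilon_0/3$ and $c_1=c_0/2$. Indeed, enumerate $\epsilon_0/3$-nets of the unit spheres of $Z(X)$ and $Z'(X)$ measurably, and take a union bound over at most $(9/\epsilon_0)^{2\delta_1n}$ pairs.

Realize $X$ as the Gram--Schmidt orthonormalization of a standard Gaussian $n\times t$ matrix $G$. This operation commutes with rotations, so we regard $z,z'$ as functions of $G$. Put $\beta=1/40$. Fix $0<\zeta<1/48$ with $1-48\zeta\ge e^{-\beta/6}$, and let $\epsilon_0=\zeta/2$.

\emph{Step 1: popular values.} Call a unit vector $v$ \emph{popular} for $z$ if $\Prob(|z(G)-v|\le1/8)\ge e^{-\beta n}$, and likewise for $z'$. By a maximal separated set argument, all popular vectors lie within $1/4$ of a list of at most $e^{\beta n}$ unit vectors. Suppose that the event in \eqref{eq:vec} occurs with $z(G)$ and $z'(wG)$ both popular. Then $|wv-v'|\le1$ for some $v,v'$ from the two lists. By globalness, this has probability at most $e^{(2\beta+\delta_1-1/8)n}\le e^{-n/20}$.

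The substitution $(w,G)\mapsto(w^{-1},wG)$ preserves our hypotheses and exchanges the roles of $z$ and $z'$. So it remains to bound the probability of the event in \eqref{eq:vec} together with $G\in\mathcal A$, where $\mathcal A=\{G:z(G)\text{ is not popular}\}$. For $t=0$ this set is empty, so assume $t\ge1$.

\emph{Step 2: many frames in one subspace.} Let $q=\lfloor\zeta^2n/4\rfloor$. Let $H$ be a standard Gaussian $n\times q$ matrix, and let $O,O'$ be independent uniform $t$-frames in $\Real^q$. Then $G=HO$ and $G'=HO'$ are standard Gaussian. We claim that
\begin{align}
\Prob\bigl(|P_Hz(G)|>\zeta\bigr)&\le e^{-4c_2n},\label{eq:one}\\
\Prob\bigl(G,G'\in\mathcal A,\ |z(G)-z(G')|\le6\zeta\bigr)&\le e^{-4c_2n},\label{eq:two}
\end{align}
where $c_2>0$ does not depend on $\delta_1$ once $\delta_1$ is small.

Given $G$ and $O$, the column space of $H$ is that of $G$ plus a uniform $(q-t)$-dimensional subspace of $G^\perp$. Since $z(G)\perp G$, the mean of $|P_Hz(G)|$ is at most $\zeta/2$. Concentration gives \eqref{eq:one}.

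For \eqref{eq:two}, concentration and a union bound over $1/4$-nets of $\mathbb S^{t-1}$ give $\Prob(\norm{O^TO'}>1/2)\le12^{2t}e^{-cq}$. Fix $O,O'$ with $\norm{O^TO'}\le1/2$. For $y\in\Real^n$ let
\[
\mathcal B_y=\{G\in\mathcal A:|z(G)-y|\le1/16\}.
\]
The definition of $\mathcal A$ gives $\Prob(G\in\mathcal B_y)\le e^{-\beta n}$. On the event in \eqref{eq:two}, both $G$ and $G'$ lie in $\mathcal B_y$ for all $y$ in a ball of radius $1/16-3\zeta$. Let $v_n$ be the volume of a ball of radius $1/16$. By hypercontractivity, the conditional probability of that event is at most
\[
\frac1{(1-48\zeta)^nv_n}\int\Prob(G\in\mathcal B_y)^{4/3}dy\le\frac{e^{-\beta n/3}}{(1-48\zeta)^n}\le e^{-\beta n/6}.
\]
This proves \eqref{eq:two}.

\emph{Step 3: new directions.} Call $H$ \emph{typical} if the events in \eqref{eq:one} and \eqref{eq:two} both have conditional probability at most $e^{-2c_2n}$ given $H$. By Markov's inequality, $H$ is atypical with probability at most $2e^{-2c_2n}$.

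Fix a typical $H$. Since $O$ and $O'$ are independent, the event that $HO\in\mathcal A$ and $z(HO)$ lies in a given ball of radius $3\zeta$ has probability at most $e^{-c_2n}$. Let $F\perp H$ be any subspace of dimension at most $p$. A unit vector $z$ with $|P_Hz|\le\zeta$ and $\dist(z,H\oplus F)\le\zeta$ lies within $3\zeta$ of a $\zeta$-net of the unit ball of $F$. Hence
\begin{equation}\label{eq:new}
\begin{split}
\Prob_O\bigl(HO\in\mathcal A,\ \dist(z(HO),H\oplus F)\le\zeta\bigr)&\le e^{-2c_2n}+(3/\zeta)^pe^{-c_2n}\\
&\le e^{-c_2n/2},
\end{split}
\end{equation}
where we take $p=\lfloor c_3n\rfloor$ with a small absolute $c_3\le1/4$.

\emph{Step 4: a moment bound.} Let $\mathcal E(O)$ be the event that $H$ is typical, $HO\in\mathcal A$, and $|wz(HO)-z'(wHO)|\le\epsilon_0$. Take independent copies $O_1,\dots,O_p$ of $O$. Jensen's inequality and the bound on the density of $w$ give
\[
\Prob(\mathcal E(O))^p\le\Prob\Bigl(\bigcap_i\mathcal E(O_i)\Bigr)\le e^{\delta_1n^2}\,\Prob_{w\sim\mu}\Bigl(\bigcap_i\mathcal E(O_i)\Bigr).
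\]
In the last probability, condition on a typical $H$ and on $wH$. Write $z_i=z(HO_i)$, and reveal $O_1,wz_1,O_2,wz_2,\dots$ in this order. At step $i$, apply \eqref{eq:new} with $H\oplus F$ equal to the span of $H,z_1,\dots,z_{i-1}$.

Outside the event in \eqref{eq:new}, either $HO_i\notin\mathcal A$, or $wz_i$ is conditionally uniform on a sphere of radius at least $\zeta$ in an affine space of dimension at least $n/2$. The vector $z'(wHO_i)$ is already determined at this point. A ball of radius $\zeta/2$ around it meets that sphere inside a cap of measure at most $e^{-n/16}$. Therefore
\[
\Prob(\mathcal E(O))\le e^{\delta_1n^2/p}\bigl(e^{-c_2n/2}+e^{-n/16}\bigr).
\]
Taking $\delta_1$ small proves \eqref{eq:vec}.
\end{proof}

\section{Proof of Proposition \ref{prop:run}}\label{ap:run}

\begin{proof}
\emph{Step 1: spheres and Gaussians.} We use a comparison in the spirit of \cite{DF}. If $s=\dim Y\le n'/10$, then
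\begin{equation}\label{eq:omega}
\omega_Y\le2,\qquad\omega_Y(a)\ge\exp\bigl(-(|a|^2-s-2)^2/n'\bigr)\quad\text{for }|a|^2\le n'/2 .
\end{equation}
This is trivial for $s=0$. Otherwise, as a function of $y=|a|^2<n'$, the logarithm of $\omega_Y$ is a constant plus $\frac{n'-s-2}2\log(1-y/n')+y/2$. This function is concave, has its maximum at $y=s+2$, and has second derivative at least $-2/n'$ on $[0,n'/2]$. So $\omega_Y\ge\omega_{\max}e^{-(y-s-2)^2/n'}$ there. The Gaussian mean of $\omega_Y$ is one, which gives both $\omega_{\max}\ge1$ and
\[
1\ge\omega_{\max}\Bigl(1-\frac{2s+4}{n'}-\frac{2s}{n'}\Bigr)\ge\frac{\omega_{\max}}2 .
\]

\emph{Step 2: a reference process.} We describe it for the first half, the second being identical. It uses $M_1,\dots,M_L$, updates as in Step 5 of Algorithm \ref{alg}, and never stops early. In each round, $u_0$ is uniform on the sphere of radius $\sqrt{n'}$ in $X_0^\perp$. Each subsequent $u_i$ is uniform on the corresponding sphere in $X_i^\perp$, conditioned on $P_{Z_i^+}u_i=T_iu_{i-1}$.

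Fix $0<i<L$. The transitions are reversible, so we may instead draw $u_i$ first, uniformly on its sphere, and generate the other vectors outward with fresh random seeds. In this description, $X_i$ is a uniform frame independent of the seeds and of all the $M_j$. Condition on the seeds and on all $M_j$ with $j\ne i+1$. After $t$ rounds, $Z_i^+$ is then a function of $X_i$. Everything to the right of index $i$ receives $u_i$ only through $M_{i+1}u_i$, so $M_{i+1}Z_{i+1}^-$ is a function of $M_{i+1}X_i$. By Lemma \ref{lem:mix}, the reference process violates \eqref{eq:angle} at a given index and time with probability at most $e^{-c_1n}$.

\emph{Step 3: comparison in one round.} Condition on the whole past of Algorithm \ref{alg}, and suppose that \eqref{eq:angle} holds. Let $\Gamma_1$ be the law of $(a_0,\dots,a_L)$ under the Gaussian chain. By \eqref{eq:omega}, their law in the algorithm is at most $4\Gamma_1$.

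Now make one round of the reference process from the same state, and put $a_i=P_{Y_i}u_i$. The density of $(a_0,\dots,a_L)$ with respect to $\Gamma_1$ is
\[
\omega_{Y_0}(a_0)\prod_{i=1}^L\frac{\omega_{Y_i}(a_i)}{\omega_{Z_i^+}(T_ia_{i-1})}\ \ge\ 2^{-L}\prod_{i=0}^L\omega_{Y_i}(a_i).
\]
In both processes, given the $a_i$, the remaining directions $\theta_i$ are independent and uniform. Put
\[
\Delta=L+2+\frac1{n'}\sum_{i=0}^{2L}\bigl(|a_i|^2-\dim Y_i-2\bigr)^2 .
\]
For every function $F\ge0$, \eqref{eq:omega} now gives
\begin{equation}\label{eq:compare}
\Exp\bigl[\mathbf 1_{\text{no stop}}\,e^{-\Delta}F(u_0,\dots,u_L)\mid\text{past}\bigr]\le\Exp_{\mathrm{ref}}F(u_0,\dots,u_L).
\end{equation}
The reference law on the right depends only on the state of the first half. Under $\Gamma$, each $|a_i|^2$ is chi-squared with $\dim Y_i\le n'/10$ degrees of freedom, and the algorithm samples from a law that is at most $4\Gamma$. Hence $\Exp[\Delta^2\mid\text{past}]\le C$, and Step 3 of the algorithm stops with probability at most $e^{-cn}$.

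\emph{Step 4: all rounds.} Let $\Sigma$ be the sum of the values of $\Delta$ over the rounds performed. Then $\Exp\Sigma^2\le Cr^2$, so $\Prob(\Sigma>c_1n/2)\le C(r/n)^2$. Apply \eqref{eq:compare} round by round, backward from a given time $t$. The probability that the algorithm reaches time $t$, violates \eqref{eq:angle} then at a given index, and has $\Sigma\le c_1n/2$ is at most $e^{c_1n/2}e^{-c_1n}$. Summing over times and indices in both halves proves the first claim.

The weights in Step 3 of the algorithm give $a_0$ and $a_{2L}$ the laws of the projections of two independent uniform points on the spheres. So, given the past, the law of $(u_0,u_{2L})$ restricted to not stopping is dominated by the product of the uniform laws. By induction, the law of the final pair $(X_0,X_{2L})$ restricted to success is dominated by the uniform law on pairs of $r$-frames. On success, Proposition \ref{prop:closure} and $M_i\in W$ give $X_{2L}\in W^JX_0$. This proves the second claim.
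\end{proof}

\section{Proof of Proposition \ref{prop:gen}}\label{ap:gen}

\begin{proof}
Take $r=2q$ with $q=\lfloor\varrho n\rfloor$. Choose the absolute constant $\varrho$ so small that Proposition \ref{prop:run} applies and $p_0\le r/(10n)$ for $n$ large. There is then an $r$-frame $X$ such that $\Omega=W^JX$ has measure at least $1-r/(10n)$. Let $E$ be the column space of $X$.

\emph{Step 1: all actions on $E$.} For every $h\in\SO(r)$, the sets $\Omega$ and $\Omega h$ intersect. So $wXh=w'X$ for some $w,w'\in W^J$, that is, $w^{-1}w'X=Xh$. Thus every element of $\SO(E)$ agrees on $E$ with an element of $W^{2J}$. The latter preserves $E^\perp$, so the two elements act in the same way by conjugation on $\SO(E)$. In particular, if $u\in W^2\cap\SO(E)$, then all $\SO(E)$-conjugates of $u^{\pm1}$ lie in $W^{4J+2}$.

\emph{Step 2: one large rotation.} Let $E_1\subset E$ have dimension $q$. Since $\mu(W)\ge e^{-\delta n^2}$, the set $W$ has at least this relative measure in some left coset of $\SO(E_1)$. So $W^2\cap\SO(E_1)$ has relative measure at least $e^{-\delta n^2}$. The trace on $\SO(q)$ has mean zero and is $\sqrt q$-Lipschitz, so it exceeds $q/4$ with probability at most $e^{-cq^2}$. For $\delta$ small in terms of $\varrho$, we therefore find $u\in W^2\cap\SO(E_1)$ with $\tr(u|_{E_1})\le q/4$.

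Decompose $u$ into rotations of orthogonal planes, and let $j$ of the angles lie in $[\pi/3,\pi]$. The other eigenvalues have real part above $1/2$. Hence $q/2-3j\le q/4$, that is, $j\ge q/12$.

\emph{Step 3: the group $\SO(E)$.} Adjoin to each of these $j$ planes its own vector from an orthonormal basis of $E\cap E_1^\perp$. This gives $j$ orthogonal $u$-invariant blocks of dimension three. In one block, the mean of $\tr(uhu^{-1}h^{-1})$ over $h\in\SO(3)$ is $(\tr u)^2/3\le4/3$. So some $h$ gives a commutator with angle above $\pi/3$. By connectedness, every angle in $[0,\pi/3]$ occurs.

Choose $h$ separately in each block, and let it be the identity elsewhere. Then $uhu^{-1}h^{-1}$ has any $j$ prescribed angles in $[0,\pi/3]$ and no other nonzero angles. Rotations with the same angles and a fixed vector in $E$ are conjugate in $\SO(E)$. So $W^{8J+4}$ contains every element of $\SO(E)$ with at most $j$ nonzero angles, each at most $\pi/3$. An arbitrary element of $\SO(E)$ has at most $q\le12j$ angles, each at most $\pi$, and so is a product of $36$ such elements. Hence $\SO(E)\subset W^C$.

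\emph{Step 4: the whole group.} Conjugating by $W^J$, we get $\SO(X')\subset W^{C}$ for all $X'\in\Omega$. Every $w\in\SO(n)$ is a product of $p=\lceil n/r\rceil\le2n/r$ rotations, each supported on an $r$-dimensional subspace. For Haar random $h$, a union bound shows that $hwh^{-1}\in W^{Cp}$ with probability at least $4/5$. Averaging over $w$ gives $\mu(W^{Cp})\ge4/5$. Therefore $W^{2Cp}=\SO(n)$, and $p$ is bounded by an absolute constant.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{ap:main}

\begin{proof}
Let $\delta,n_0$ be as in Proposition \ref{prop:gen}, and put $D=\log(1/\mu(S))$. If $\mu(S)>1/2$, then $S^{-1}S=\SO(d)$ and we take $V=\{0\}$. Otherwise $D\ge\log2$. If in addition $d<2n_0$ or $D>\delta d^2/4$, then $V=\Real^d$ works for a large $C$. Assume that none of these cases occurs.

The function $\psi_0(w)=\mu(S\cap Sw^{-1})/\mu(S)^2$ is a continuous probability density. It is bounded by $e^D$ and vanishes outside $S^{-1}S$. Let $\phi_0$ maximize
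\[
\log\psi_0[\phi]-\tfrac12\delta d\dim\phi
\]
over all partial rotations of $\Real^d$, and let $V=\dom\phi_0$. The maximum is at least zero, so $\dim V\le2D/(\delta d)\le d/2$. Put $n=d-\dim V\ge n_0$.

Choose a rotation $w_0$ that extends $\phi_0$ and has $\psi_0(w_0)>0$. Then $\psi(h)=\psi_0(w_0h)/\psi_0[\phi_0]$ is a continuous probability density on $\SO(V^\perp)\cong\SO(n)$. By the maximality of $\phi_0$,
\[
\psi[\phi]\le e^{\delta d\dim\phi/2}\le e^{\delta n\dim\phi}
\]
for every partial rotation $\phi$ of $V^\perp$. So $\psi$ is $\delta$-global. The associated set $W$ lies in $(S^{-1}S)^2$, and Proposition \ref{prop:gen} completes the proof.
\end{proof}

\section{Proofs of Theorem \ref{thm:converse} and its corollaries}\label{ap:learn}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
We first find $F\in\spX$ such that $S=\{w:\norm{f_w-F}_\spX\le\epsilon\}$ has measure at least $e^{-D}$. In case (1) this is the pigeonhole principle.

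In case (2), let $\beta$ be the supremum of the measures of such sets. Run the algorithm on $f_w$ with $w$ Haar random, and let $\widehat f$ be its output. By the chain rule, the mutual information between $w$ and $\widehat f$ is at most $mb$. The event $\Vert f_w-\widehat f\Vert_\spX\le\epsilon$ has probability at least $1/2$ under the joint law, and at most $\beta$ under the product of the marginals. Data processing gives $mb\ge\frac12\log(1/\beta)-\log2$, so $\beta>e^{-D}$.

The function $w\mapsto\norm{f_w-f}_\spX$ is subadditive and is at most $2\epsilon$ on $S^{-1}S$. By Theorem \ref{thm:main}, it is at most $C\epsilon$ on $\SO(V^\perp)$, where $\dim V\le CD/d$. The average of $f_w$ over this subgroup is invariant and lies within $C\epsilon$ of $f$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:entropy}]
The lower bound is case (1) of Theorem \ref{thm:converse}. For the upper bound, let $k=k(f,\epsilon/4)\le d-1$. Choose $V$ with $\dim V\le k$ such that some $\SO(V^\perp)$-invariant function is within $\epsilon/3$ of $f$. The average $\bar f$ of $f$ over $\SO(V^\perp)$ is $\Lambda$-Lipschitz and within $2\epsilon/3$ of $f$. If $k=0$, one ball covers the orbit.

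Otherwise, moving a basis of $V$ one vector at a time shows that each coset $w\SO(V^\perp)$ contains a product of $2k$ reflections $I-2vv^T$. Such a reflection is a $4$-Lipschitz function of the unit vector $v$. Rounding each $v$ to a net of mesh $\min\{1,\epsilon/(24k\Lambda)\}$ changes $\bar f_w$ by at most $\epsilon/3$. Counting the $2k$-tuples of net points gives the bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:grad}]
Let $y=P_{V^\perp}x$, and let $v$ be a unit vector orthogonal to $V+\Real x$. Put
\[
\varphi(\theta)=f\bigl(P_Vx+y\cos\theta+|y|v\sin\theta\bigr).
\]
Then $|\varphi(\theta)-\varphi(0)|\le C\epsilon$ and $|\varphi''|\le2\Lambda$. Taylor's formula gives
\[
|y|\,|\langle\nabla f(x),v\rangle|=|\varphi'(0)|\le C\epsilon/\theta+\Lambda\theta\qquad\text{for all }\theta>0 .
\]
Take $\theta=\sqrt{\epsilon/\Lambda}$ and maximize over $v$.
\end{proof}

\begin{thebibliography}{99}

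\bibitem{AB} E. Abbe and E. Boix-Adser\`a. On the non-universality of deep learning: quantifying the cost of symmetry. arXiv:2208.03113, 2022.

\bibitem{BdS} Y. Benoist and N. de Saxc\'e. A spectral gap theorem in simple Lie groups. \emph{Invent. Math.} 205, 2016.

\bibitem{Ber} G. M. Bergman. Generating infinite symmetric groups. \emph{Bull. London Math. Soc.} 38, 2006.

\bibitem{Bog} N. Bogolyubov. Sur quelques propri\'et\'es arithm\'etiques des presque-p\'eriodes. \emph{Ann. Chaire Phys. Math. Kiev} 4, 1939.

\bibitem{BG} J. Bourgain and A. Gamburd. A spectral gap theorem in $SU(d)$. \emph{J. Eur. Math. Soc.} 14, 2012.

\bibitem{CDDKP} A. Cohen, I. Daubechies, R. DeVore, G. Kerkyacharian and D. Picard. Capturing ridge functions in high dimensions from point queries. \emph{Constr. Approx.} 35, 2012.

\bibitem{DF} P. Diaconis and D. Freedman. A dozen de Finetti-style results in search of a theory. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 23, 1987.

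\bibitem{DKKTZ} I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos and N. Zarifis. Agnostically learning multi-index models with queries. arXiv:2312.16616.

\bibitem{DNT} J. D. Dixon, P. M. Neumann and S. Thomas. Subgroups of small index in infinite symmetric groups. \emph{Bull. London Math. Soc.} 18, 1986.

\bibitem{EKLM} D. Ellis, G. Kindler, N. Lifshitz and D. Minzer. Product mixing in compact Lie groups. arXiv:2401.15456, 2024.

\bibitem{EKL} S. Evra, G. Kindler and N. Lifshitz. Polynomial Bogolyubov for special linear groups via tensor rank. Preprint, 2024.

\bibitem{FSV} M. Fornasier, K. Schnass and J. Vyb\'iral. Learning functions of few arbitrary linear parameters in high dimensions. \emph{Found. Comput. Math.} 12, 2012.

\bibitem{GPW} M. G\"o\"os, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. \emph{SIAM J. Comput.} 49, 2020.

\bibitem{Gow} W. T. Gowers. Quasirandom groups. \emph{Combin. Probab. Comput.} 17, 2008.

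\bibitem{GL} W. T. Gowers and J. Long. Partial associativity and rough approximate groups. arXiv:1904.08732, 2019.

\bibitem{KL} P. Keevash and N. Lifshitz. Sharp hypercontractivity for symmetric groups and its applications. Preprint, 2023.

\bibitem{LZA} Z. Li, Y. Zhang and S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? \emph{ICLR}, 2021.

\bibitem{MUV} S. Mayer, T. Ullrich and J. Vyb\'iral. Entropy and sampling numbers of classes of ridge functions. \emph{Constr. Approx.} 42, 2015.

\bibitem{Mec} E. S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.

\bibitem{Nel} E. Nelson. The free Markoff field. \emph{J. Funct. Anal.} 12, 1973.

\bibitem{Ng} A. Y. Ng. Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. \emph{ICML}, 2004.

\bibitem{Sza} S. J. Szarek. Metric entropy of homogeneous spaces. \emph{Banach Center Publ.} 43, 1998.

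\bibitem{TC} H. Tyagi and V. Cevher. Learning non-parametric basis independent models from point queries via low-rank methods. \emph{Appl. Comput. Harmon. Anal.} 37, 2014. arXiv:1310.1826.

\end{thebibliography}

\end{document}
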